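\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,parskip,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\exc}{\mathsf{excess}}
\newcommand{\dnn}{\mathsf{dnn}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\BV}{\mathsf{BV}}
\newcommand{\Distill}{\mathsf{Distill}}
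\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Active Learning with Neural Networks:\\ Sharp Label Complexity without the Disagreement Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Nowak (2022) showed that active learning with ReLU networks attains the nonparametric minimax label complexity up to logarithmic factors and a disagreement coefficient. That coefficient can be large enough to cancel the whole gain over passive learning. We remove both the coefficient and the logarithmic factors. For an $\alpha$-smooth regression function on $[0,1]^d$, Tsybakov exponent $\beta$ and an arbitrary marginal, our stream-based algorithm returns a network with expected excess error $O(n^{-\alpha(1+\beta)/(2\alpha+d)})$ after $n$ labels. It needs no knowledge of the smoothness or the noise. The best earlier adaptive bound for this class used membership queries and lost logarithmic factors. With abstention at cost $1/2-\gamma$, we show that $O(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta})$ labels suffice for every target error $\eps$, and that this is optimal for small $\eps$. In the Radon $\BV^2$ space, we determine the minimax label complexity up to logarithmic factors for all $d$ and $\beta$. It has a phase transition: the disagreement coefficient can be dropped from the known bound if and only if $\beta\le(3d+5)/(d+1)$.
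\end{abstract}

\section{Introduction}

This paper concerns the number of labels that an active learner needs in order to train a neural network classifier. \citet{zhu2022neural} approached the question through nonparametric statistics. For an $\alpha$-smooth regression function and Tsybakov exponent $\beta$, their main theorem gives a network with excess error $\wt O(\eps)$ after
\begin{equation}\label{eq:zn}
\wt O\Big(\theta_{\cH_\dnn}\big(\eps^{\frac{\beta}{1+\beta}}\big)\cdot\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}\Big)
\end{equation}
labels, where $\theta_{\cH_\dnn}$ is the disagreement coefficient of the network class; see also \citet{zhu2025thesis}. They left open how to control this coefficient in general and how to adapt to unknown parameters. The coefficient matters: under the uniform marginal, even very small networks make it as large as possible, and \eqref{eq:zn} is then the passive rate (Section~\ref{sec:prelim}).

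The strongest other result that we know for this class is due to \citet{locatelli2017}. They prove the lower bound $\Omega(n^{-\alpha(1+\beta)/(2\alpha+d)})$ on the excess error after $n$ labels, and give an adaptive algorithm with excess error
\begin{equation}\label{eq:lck}
O\Big(\big(\log^3(n)\log(n/\delta)/n\big)^{\frac{\alpha(1+\beta)}{2\alpha+d}}\Big).
\end{equation}
Their algorithm takes a bound on the H\"older norm as input. It also uses \emph{membership queries}: it may ask for a label anywhere, including outside the support of the data.

We match the lower bound up to a constant factor. Our algorithm queries only points that arrive in the data stream, adapts to all smoothness and noise parameters, and can return a classifier from the same network class as \citet{zhu2022neural}. We also obtain matching upper and lower bounds for the other two problems in their paper, learning with abstention and learning in the Radon $\BV^2$ space. In both cases the earlier upper bounds improve by polynomial factors.

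\subsection{Problem setting}

Pairs $(x_t,y_t)\in\cX\times\{0,1\}$ arrive i.i.d. The learner sees $x_t$ and decides at once whether to query $y_t$. The marginal $\mu$ of $x$ is unknown and arbitrary. Write $\eta(x)=\P(y=1\mid x)$, $\Delta=|\eta-1/2|$, and $h_f=\ind(f\ge1/2)$ for a real function $f$. The Bayes classifier is $h^\star=h_\eta$, and
\[
\exc(h):=\P(h(x)\ne y)-\P(h^\star(x)\ne y)=2\int\Delta\,\ind(h\ne h^\star)\,d\mu .
\]
For a set $\cP$ of distributions, the \emph{minimax label complexity} $\Lambda(\cP,\eps,\delta)$ is the least $n$ such that some algorithm making at most $n$ queries has excess error at most $\eps$ with probability at least $1-\delta$ on every member of $\cP$.

\paragraph{The nonparametric setting.}
Outside Section~\ref{sec:ext}, $\cX=[0,1]^d$ and $\eta$ lies in the H\"older ball $\Sigma(\alpha,\lambda)$, with $\alpha>0$ and $\lambda\ge1$. That is, its derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $\lambda$, and those of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\lambda$ with respect to $\|\cdot\|_1$. For integer $\alpha$, $\Sigma(\alpha,1)$ is the Sobolev ball $\mathcal W_1^{\alpha,\infty}$ used by \citet{zhu2022neural}.

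\paragraph{Neural networks and conventions.}
A class of networks consists of all feedforward ReLU networks $f$ with a given architecture, and its classifiers are the functions $h_f$. The letter $C$ and the symbols $O,\Omega,\Theta$ involve constants that depend only on $d,\alpha,\lambda$ and the noise parameters $\beta,c$ below. A tilde hides powers of $\log\frac1{\eps\delta}$. We make the usual measurability assumptions on function classes.

\subsection{Contributions and paper organization}

Section~\ref{sec:noise} treats Tsybakov noise.

\begin{theorem}[Informal]
An algorithm that is given only its label budget returns a neural network classifier with expected excess error $O(\eps)$ as soon as the budget reaches $\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}$. This is optimal up to a constant factor.
\end{theorem}

Section~\ref{sec:abs} allows the classifier to abstain at cost $1/2-\gamma$.

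\begin{theorem}[Informal]
Chow's excess error $\eps$ can be reached with $O(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta})$ labels, whatever the value of $\eps$. For small $\eps$ this is optimal up to a constant factor.
\end{theorem}

Section~\ref{sec:ext} turns to the function space associated with shallow ReLU networks.

\begin{theorem}[Informal]
In the Radon $\BV^2$ unit ball, the minimax label complexity under Tsybakov noise is $\wt\Theta\big(\eps^{-\frac{4d+6}{(1+\beta)(d+3)}}+\eps^{-\frac{d+2}{d+1+\beta}}\big)$.
\end{theorem}

All proofs are in the appendices.

\paragraph{Technical contributions.}
We spend the labels on an auxiliary estimate of $\eta$, called a \emph{teacher}, and fit the network to the teacher on unlabeled data. Two ingredients give the sharp rates. The first is a single set of queries, inside an arbitrary support, that serves local polynomial estimation at all scales for a constant multiple of the cost of one scale (Lemma~\ref{lm:design}). The second, used in the Radon $\BV^2$ space, is to fit a network to \emph{increments} of $\eta$ between nearby points. The required width is then governed by approximation of the gradient, and it can be traded against the number of queries.

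\subsection{Additional related work}

Nonparametric active learning was studied earlier by \citet{castro2008} and \citet{minsker2012}. Faster rates hold for nearly uniform marginals \citep{minsker2012,locatelli2017}; our results concern unrestricted marginals. Methods without membership queries appear in \citet{hanneke2017}, \citet{njike2021} and \citet{shekhar2021}. They use locally constant estimates, which do not exploit H\"older smoothness above one for general marginals.

For VC classes containing $h^\star$, \citet{hanneke2015} show that no disagreement coefficient is needed when the noise is high, while the star number enters when it is low. The transition in Section~\ref{sec:ext} is a nonparametric counterpart of theirs. \citet{hanneke2025} removes the coefficient from the leading term of the agnostic bound. The gain over passive learning there is a factor proportional to the best-in-class error, which can be a constant in our setting. \citet{hanneke2026} remove the logarithmic gap for passive learning of VC classes under Tsybakov noise. Savings through abstention are due to \citet{puchkin2021} and \citet{zhu2022efficient}, and the latter already obtain bounds independent of $\eps$ in parametric settings.

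Several of our tools are borrowed. Simulating repeated queries with nearby stream points follows \citet{kaariainen2006} and \citet{hanneke2015}. Designs, elimination by margin, and final training on pseudo-labels are combined by \citet{gentile2022}. Comparing candidates on their disagreement regions goes back to \citet{balcan2010}. We also use barycentric spanners \citep{awerbuch2008}, the peeling argument of \citet{audibert2007}, and the standard Carleson packing argument for dyadic cubes with a hole. Our lower bounds use Assouad's method, the hidden-point construction of \citet{dasgupta2005}, and a noisy-bits bound of the kind proved by \citet{feige1994}.

\section{Label complexity of deep active learning}\label{sec:noise}

We recall the background in Section~\ref{sec:prelim}, develop the tools in Section~\ref{sec:tools}, and state the main theorem in Section~\ref{sec:main}.

\subsection{Tsybakov noise, approximation and disagreement}\label{sec:prelim}

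\begin{definition}[\citealp{tsybakov2004}]
The Tsybakov condition with exponent $\beta\ge0$ and constant $c\ge1$ requires $\mu(\Delta\le t)\le ct^\beta$ for all $t>0$. We write $\cP(\alpha,\beta)$ for the distributions that satisfy it and have $\eta\in\Sigma(\alpha,\lambda)$.
\end{definition}

Since $h_f$ and $h^\star$ can differ only where $\Delta\le\|f-\eta\|_\infty$, the condition gives
\begin{equation}\label{eq:plugin}
\exc(h_f)\le2c\,\|f-\eta\|_\infty^{1+\beta}.
\end{equation}

\begin{theorem}[\citealp{yarotsky2017,bartlett2019}]\label{thm:nn}
(i) For integer $\alpha\ge1$ and $\kappa\in(0,1)$, one architecture with $O(\kappa^{-d/\alpha}\log\frac2\kappa)$ parameters and $O(\log\frac2\kappa)$ layers approximates every member of $\Sigma(\alpha,1)$ uniformly within $\kappa$. (ii) A class of ReLU networks with $W$ parameters and $L$ layers has VC dimension and pseudo dimension $O(WL\log W)$.
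\end{theorem}

The class $\cH_\dnn$ in \eqref{eq:zn} comes from part (i) with $\kappa=\eps^{1/(1+\beta)}$. By \eqref{eq:plugin}, it contains a classifier with excess error $O(\eps)$.

The coefficient $\theta_\cH(\eps_0)$ is the larger of $1$ and the supremum, over $h\in\cH$ and $t>\eps_0$, of
\[
t^{-1}\mu\big(\{x:\ h'(x)\ne h(x)\text{ for some }h'\in\cH\text{ with }\mu(h'\ne h)\le t\}\big).
\]
Suppose the first coordinate $x^{(1)}$ has no atoms, and $\cH$ contains the zero classifier and all slabs $\ind(|x^{(1)}-a|\le s)$. Two ReLU units suffice for this. Every point lies in a slab of arbitrarily small mass, so $\theta_\cH(\eps_0)=1/\eps_0$. With this value, \eqref{eq:zn} is the passive rate $\wt O(\eps^{-\frac{d+2\alpha+\alpha\beta}{\alpha+\alpha\beta}})$.

\subsection{Probing, designs and distillation}\label{sec:tools}

\paragraph{Probing.}
Partition $\cX$ into $A$ \emph{bins}, and read an \emph{initial sample} of $U$ points without querying. Let $S$ contain the first point seen in each bin that was hit. For $z\in S$, let $B_z$ be its bin and $\wh\mu(z)$ the fraction of the sample in $B_z$. Put $\cX_S=\bigcup_{z\in S}B_z$ and
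\[
\zeta=\mu(\cX\setminus\cX_S)+\sum_{z\in S}|\mu(B_z)-\wh\mu(z)|.
\]
To \emph{probe} $z$ is to wait for the next stream point in $B_z$ and query its label. Given the past, the outcome is Bernoulli with mean $\E[\eta(x)\mid x\in B_z]$.

\begin{lemma}\label{lm:probe}
For $q>0$, $\zeta\le\sqrt{A/U}+\sqrt{2q/U}$ with probability at least $1-e^{-q}$. Any $n$ probes read at most $nAU$ stream points in expectation.
\end{lemma}

\paragraph{One design for all scales.}
The dyadic cubes of level $j$ are the $2^{jd}$ cubes of side $2^{-j}$ that partition $[0,1]^d$. For an integer $r\ge1$, let $b_r=\binom{r+d}{d}$ and $k_r=\lceil\log_2(4dr^2)\rceil$.

\begin{lemma}\label{lm:design}
Let $S\subset[0,1]^d$ be finite and nonempty, and let $J\ge k_r$. One can construct a list of at most $(2b_r+1)2^{Jd}$ points of $S$, with repetitions, that has the following property. Let $Q$ be any dyadic cube of level $j\le J-k_r$ that meets $S$. Then there are at most $\max\{b_r,2^{k_rd}\}$ disjoint sublists $G_i$, called groups, each with $2^{(J-j-k_r)d}$ entries, all in $Q$. Moreover, each $z\in S\cap Q$ has weights $w_i(z)$ such that
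\[
\sum_i|w_i(z)|\le b_r\qquad\text{and}\qquad p(z)=\sum_iw_i(z)\,\frac1{|G_i|}\sum_{z'\in G_i}p(z')
\]
for all polynomials $p$ of degree at most $r$.
\end{lemma}

Given a budget $n$, take as bins the dyadic cubes of level $\lceil\log_2n\rceil$, so that $A\le(2n)^d$. Let $J_r$ be the largest integer with $(2b_r+1)2^{J_rd}\le n/(4r^2)$. If $J_r\ge k_r$, apply Lemma~\ref{lm:design} with $J=J_r$ and probe each entry once. For $0\le j\le J_r-k_r$, define the teacher $g_{r,j}$ as follows. On $B_z$ it equals $\sum_iw_i(z)\bar Y_i$, clipped to $[0,1]$. Here the groups are those of the level-$j$ cube containing $z$, and $\bar Y_i$ is the average label in $G_i$. Outside $\cX_S$ it equals $1/2$.

\begin{lemma}\label{lm:teacher}
Let $\eta\in\Sigma(\alpha,\lambda)$ and $r=\lceil\alpha\rceil$. There is $C_1=C_1(d,\alpha,\lambda)\ge1$ such that, for all $z\in S$ and $x\in B_z$,
\[
|g_{r,j}(x)-\eta(x)|\le C_12^{-j\alpha}+C_1n^{-(\alpha\wedge1)}+\sum_i|w_i(z)|\,|\bar Y_i-\E\bar Y_i|,
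\]
where the expectation is conditional on the initial sample.
\end{lemma}

\paragraph{Distillation.}
Let $\cH$ have VC dimension at most $V$, with $V\ge1$. Given a teacher $g:\cX\to[0,1]$, the procedure $\Distill(g)$ reads $U$ fresh unlabeled points $x_i$ and returns a minimizer over $h\in\cH$ of
\[
\sum_{i=1}^U|g(x_i)-1/2|\,\ind\big(h(x_i)\ne h_g(x_i)\big).
\]
We measure a teacher by its error on the points where that error is large compared with the margin:
\[
D(g)=\int|g-\eta|\,\ind\big(|g-\eta|>\Delta/2\big)\,d\mu .
\]

\begin{lemma}\label{lm:distill}
For fixed $g$ and $q>0$, with probability at least $1-e^{-q}$,
\[
\exc(\Distill(g))\le3\inf_{h\in\cH}\exc(h)+16D(g)+C\sqrt{(V+q)/U}.
\]
\end{lemma}

\subsection{Deep active learning and guarantees}\label{sec:main}

Algorithm~\ref{alg:main} distills one network for each degree and scale, and then holds a tournament among them. Each match uses labels only where the two networks disagree, which makes the cost of selection negligible.

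\begin{algorithm}[H]
\caption{Design, distill and select}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Budget $n\ge2$, class $\cH$ of VC dimension at most $V$, slack $\xi\in(0,1)$.
\STATE Use the dyadic bins above and an initial sample of size $U=\lceil(A+V+n)/\xi^2\rceil$.
\FOR{$r=1,\dots,\lfloor\log_2n\rfloor$ with $J_r\ge k_r$}
\STATE Probe the list for degree $r$. Form the candidates $h_{r,j}=\Distill(g_{r,j})$ for $0\le j\le J_r-k_r$.
\ENDFOR
\STATE Let $K\le(\log_2n)^2$ be the number of candidates. If $K=0$, return any $h\in\cH$. Otherwise set $m=\lfloor n/K^2\rfloor$.
\FOR{each pair of candidates}
\STATE Read $\lceil2m/\xi\rceil$ points and query those on which the two disagree, up to $m$ queries. The candidate with fewer mistakes wins, with ties broken arbitrarily.
\ENDFOR
\STATE \textbf{Return} a candidate $\wh h$ with the most wins.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
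Algorithm~\ref{alg:main} queries at most $n$ labels and, for fixed $d$, reads $\mathrm{poly}(n,V,1/\xi)$ points in expectation. For all $\alpha>0$ and $\beta\ge0$, every distribution in $\cP(\alpha,\beta)$ and every $\delta\in[e^{-\sqrt n},1/2]$, with probability at least $1-\delta$,
\[
\exc(\wh h)\le27\inf_{h\in\cH}\exc(h)+C\Big(\frac{\log(1/\delta)}{n}\Big)^{\frac{\alpha(1+\beta)}{2\alpha+d}}+C\xi .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
(i) Let $\alpha$ be an integer, $\lambda=1$, and $\eps,\delta\in(0,1/2]$. There is an algorithm that, on every distribution in $\cP(\alpha,\beta)$, returns $\wh h\in\cH_\dnn$ with excess error $O(\eps)$ with probability at least $1-\delta$, after querying
\[
O\Big(\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}\log\tfrac1\delta\Big)\quad\text{labels.}
\]
(ii) There is a ReLU architecture, depending only on $n$ and $d$, for which Algorithm~\ref{alg:main} with $\xi=n^{-\log n}$ satisfies $\E\,\exc(\wh h)\le Cn^{-\frac{\alpha(1+\beta)}{2\alpha+d}}$ on $\cP(\alpha,\beta)$, simultaneously for all $\alpha,\lambda,\beta,c$.
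\end{corollary}

These results compare with earlier work as follows.
\begin{itemize}
\item \textbf{No disagreement coefficient.} Part (i) has the same assumptions, query model and output class as Theorem~6 of \citet{zhu2022neural}. It saves the factor $\theta_{\cH_\dnn}$, which can be $\eps^{-\beta/(1+\beta)}$, and all powers of $\log(1/\eps)$. The VC dimension of the network affects only the amount of unlabeled data.
\item \textbf{Adaptation at constant cost.} Part (ii) removes the logarithms in \eqref{eq:lck}, together with the membership queries and the knowledge of $\lambda$. For $c$ large enough it matches the lower bound of \citet{locatelli2017}. Appendix~\ref{app:lower} recovers that bound in our formulation, so $\Lambda(\cP(\alpha,\beta),\eps,1/4)=\Theta(\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}})$ as $\eps\to0$.
\end{itemize}

\section{Deep active learning with abstention: Sharp rates}\label{sec:abs}

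Fix $\gamma\in(0,1/2)$. A classifier may now output $\bot$ at cost $1/2-\gamma$ \citep{chow1970}. Its Chow's excess error is
\[
\exc_\gamma(h)=\P\big(h(x)\notin\{y,\bot\}\big)+(1/2-\gamma)\,\mu(h=\bot)-\P(h^\star(x)\ne y).
\]
No noise condition is imposed in this section. Let $\cF$ be a class of networks, of pseudo dimension at most $V$, that contains some $\bar f$ with $\|\bar f-\eta\|_\infty\le\gamma/4$. For the Sobolev ball, $O(\gamma^{-d/\alpha}\log\frac1\gamma)$ parameters suffice by Theorem~\ref{thm:nn}. Below, $C_2$ is a sufficiently large constant.

\begin{algorithm}[H]
\caption{Learning with abstention}\label{alg:abs}
\begin{algorithmic}[1]
\REQUIRE $\eps,\delta,\gamma\in(0,1/2)$, smoothness parameters $\alpha,\lambda$, class $\cF$.
\STATE Set $n=\lceil C_2\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta}\rceil$ and $r=\lceil\alpha\rceil$. Let $j$ be the least integer with $C_12^{-j\alpha}\le\gamma/24$.
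\STATE Build the teacher $g=g_{r,j}$ with budget $n$ and $U=\lceil C_2(A+V+n)/\eps^2\rceil$.
\STATE Read $U$ fresh points. Let $\wh f\in\cF$ minimize the number of them at which $|f-g|>3\gamma/8$.
\STATE \textbf{Return} $\wh h$, which abstains where $|\wh f-1/2|\le\gamma/2$ and equals $h_{\wh f}$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:abs}
(i) For $\eta\in\Sigma(\alpha,\lambda)$ and any marginal, Algorithm~\ref{alg:abs} queries $O(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta})$ labels, and $\exc_\gamma(\wh h)\le\eps$ with probability at least $1-\delta$.

(ii) There is $c_0=c_0(d,\alpha)>0$ such that, for $\gamma\le c_0$, $\eps\le c_0\gamma^{1+d/\alpha}$ and $\delta\le1/4$, every algorithm with this error guarantee needs $\Omega(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta})$ labels.
\end{theorem}

The bound in the proof of Theorem~7 of \citet{zhu2022neural} is $\gamma^{-(d+2+\frac{d^2+d}{2\alpha})}\,\mathrm{polylog}(\frac1{\eps\gamma\delta})$, and their lower bound is $\gamma^{-\Omega(d)}$ for $\alpha=1$. Theorem~\ref{thm:abs} identifies both the exponent and the logarithmic factor. It also shows that a smaller $\eps$ costs only unlabeled data.

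\section{Extensions}\label{sec:ext}

\paragraph{The Radon $\BV^2$ space.}
Now let $\cX$ be the Euclidean unit ball. Let $\cP(\beta)$ consist of the distributions that satisfy the Tsybakov condition and have $\eta$ in the unit ball of the Radon $\BV^2$ space on $\cX$. We need two facts about its norm. The constant $1/2$ has norm $1/2$. Also, by \citet[Lemma~2 and Theorem~6]{parhi2022}, the norm is equivalent to $\|f\|_\cV$, the infimum of $|a|+\|v\|_2+\|\nu\|_{\mathrm{TV}}$ over the representations
\[
f(x)=a+v\cdot x+\int_{\mathbb S^{d-1}\times[-1,1]}\relu(w\cdot x-b)\,d\nu(w,b),\qquad x\in\cX .
\]
For $k\ge1$, let $\cN_k$ be the set of networks with one hidden layer of $k$ ReLU units, plus an affine term. Let $\cN_0=\{0\}$.

\begin{theorem}[{\citealp[Theorem~3]{siegel2023}}]\label{thm:siegel}
For $k\ge1$ and $i\in\{0,1\}$,
\[
\inf_{f_k\in\cN_k}\|f-f_k\|_{\mathcal W^{i,\infty}(\cX)}\le C\|f\|_\cV\,k^{-\frac{d+3-2i}{2d}}.
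\]
\end{theorem}

By the case $i=0$ and \eqref{eq:plugin}, networks of width $O(\eps^{-\frac{2d}{(1+\beta)(d+3)}})$ contain a classifier with excess error $O(\eps)$. In this section $\cH_\dnn$ denotes that class, and $V$ its VC dimension. Functions with $\|f\|_\cV\le1$ are $1$-Lipschitz. Together with the case $i=1$, this gives a constant $L_d\ge1$ such that, for every $k\ge0$, some $f_k\in\cN_k$ satisfies
\begin{equation}\label{eq:lip}
\mathrm{Lip}(\eta-f_k)\le L_d\,(k+1)^{-\frac{d+1}{2d}}.
\end{equation}

Algorithm~\ref{alg:rbv} halves the error of the teacher in each round, on the points whose sign is still in doubt. It measures $\eta$ on a net of \emph{anchors} and uses a network to predict the increment from the nearest anchor. A finer net costs more measurements but, by \eqref{eq:lip}, permits a narrower network. To \emph{measure} $z$ at scale $\tau$ is to let $\wt\eta(z)$ be the average of $\lceil C_3\tau^{-2}\log\frac1{\eps\delta}\rceil$ probes of $z$, where $C_3$ is a sufficiently large constant. Each point is measured at most once per round.

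\begin{algorithm}[H]
\caption{Learning increments with shallow networks}\label{alg:rbv}
\begin{algorithmic}[1]
\REQUIRE $\eps,\delta\in(0,1/2)$, class $\cH=\cH_\dnn$.
\STATE Use $A=O(\eps^{-d})$ bins of diameter at most $\eps/(16L_d)$, and $U=\lceil8(A+V+\log\frac4\delta)/\eps^2\rceil$. Set $S_1=S$ and $g_0\equiv1/2$ on $S$. Write $\tau_\ell=2^{-\ell}$.
\FOR{$\ell=1,2,\dots$}
\STATE Set $\tau=\tau_\ell$ and $R=\tau\wh\mu(S_\ell)/\eps$.
\IF{$R\le4$}
\STATE Let $g=g_{\ell-1}(z)$ on each $B_z$, and $g=1/2$ outside $\cX_S$. \textbf{Return} $\Distill(g)$.
\ENDIF
\STATE Set $u=(\tau^{-d}/R)^{2/(d+3)}$, $k=\lfloor u\rfloor$ and $s=\tau(k+1)^{\frac{d+1}{2d}}/(4L_d)$.
\STATE Take a maximal $s$-separated subset of $S_\ell$ as anchors and measure them. Let $a(z)$ be an anchor nearest to $z$. For $f\in\cN_k$, put $\wt g_f(z)=\wt\eta(a(z))+f(z)-f(a(z))$.
\STATE Draw $\lceil C_3kR\log^2\frac1{\eps\delta}\rceil$ test points i.i.d.\ from $\wh\mu(\cdot\mid S_\ell)$ and measure them.
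\STATE Choose $f\in\cN_k$ with $|\wt g_f-\wt\eta|\le\tau/2$ at all test points. If there is none, take $f=0$.
\STATE For $z\in S_\ell$, let $g_\ell(z)$ be the point of $[0,1]\cap[g_{\ell-1}(z)-\tau_{\ell-1},\,g_{\ell-1}(z)+\tau_{\ell-1}]$ nearest to $\wt g_f(z)$. For other $z$, keep $g_\ell(z)=g_{\ell-1}(z)$.
\STATE Set $S_{\ell+1}=\{z\in S_\ell:|g_\ell(z)-1/2|\le6\tau\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rbv}
Let $d\ge1$ and $\beta\ge0$, and put
\[
\Psi(\eps)=\eps^{-\frac{4d+6}{(1+\beta)(d+3)}}+\eps^{-\frac{d+2}{d+1+\beta}}.
\]
(i) On every distribution in $\cP(\beta)$, with probability at least $1-\delta$, Algorithm~\ref{alg:rbv} queries $\wt O(\Psi(\eps))$ labels and returns $\wh h\in\cH_\dnn$ with excess error $O(\eps\log\frac1\eps)$.

(ii) If $c$ is large enough in terms of $d$ and $\beta$, then $\Lambda(\cP(\beta),\eps,1/4)=\Omega(\Psi(\eps))$ as $\eps\to0$.
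\end{theorem}

Rescaling $\eps$ by a logarithmic factor, and halting if the label bound is exceeded, gives $\Lambda(\cP(\beta),\eps,1/4)=\wt\Theta(\Psi(\eps))$.

Theorem~10 of \citet{zhu2022neural} bounds the label complexity by the first term of $\Psi$ times the disagreement coefficient. Its worst case exceeds $\Psi$ by a polynomial factor for every $\beta>0$. The first term dominates $\Psi$ exactly when $\beta\le(3d+5)/(d+1)$, and in that range the coefficient can be deleted. For larger $\beta$, no algorithm attains the first term alone, because the main cost becomes the search for one narrow bump.

\section{Discussion}

We have determined the label complexity in the three settings of \citet{zhu2022neural}, up to constants in the H\"older case and up to logarithms in the Radon $\BV^2$ case. Some limitations remain.
\begin{itemize}
\item \textbf{Unlabeled data and computation.} Our bounds on the number of unlabeled points are larger than theirs. They are polynomial for fixed $d$, except in Corollary~\ref{cor:main}(ii), where they are quasi-polynomial. Like them, we assume exact optimization over network classes.
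\item \textbf{Queries chosen by the network.} In Algorithms~\ref{alg:main} and~\ref{alg:abs}, the teacher and its queries come from a partition. We do not know whether a rule based only on the uncertainty of a trained network attains the same rates.
\item \textbf{Remaining logarithms.} We have not settled the logarithmic factors in Theorem~\ref{thm:rbv}, or the optimal dependence on $\delta$ in Theorem~\ref{thm:main}.
\end{itemize}

\appendix

\section{Omitted details for Section~\ref{sec:tools}}

We use two standard facts about a family of sets of VC dimension at most $V$, with $V\ge1$.
\begin{itemize}
\item \emph{VC inequality} \citep{boucheron2005}. On $U$ i.i.d.\ points, the largest gap between empirical and true mass has expectation at most $C\sqrt{V/U}$. By McDiarmid's inequality, it is at most $C\sqrt{(V+q)/U}$ with probability at least $1-e^{-q}$.
\item \emph{Net theorem} \citep{blumer1989}. For $R\ge2$, a sample of at least $CR(V\log R+q)$ i.i.d.\ points meets every set of mass at least $1/R$ in the family, with probability at least $1-e^{-q}$.
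\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lm:probe}]
The variable $\zeta$ is the $\ell_1$ distance between the true and empirical bin masses. Hence $\E\zeta\le\sum_B\sqrt{\mu(B)/U}\le\sqrt{A/U}$. Changing one sample point changes $\zeta$ by at most $2/U$, so McDiarmid's inequality gives the first claim.

Almost surely, every bin that is hit has positive mass. Given the initial sample, each probe has expected waiting time at most $\sum_{z\in S}1/\mu(B_z)$. A bin $B$ is hit with probability at most $U\mu(B)$, so this sum has expectation at most $AU$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:design}]
Write $k=k_r$, and $|Q|$ for volume. Call a dyadic cube \emph{occupied} if it meets $S$, and \emph{empty} otherwise. Call an occupied cube of level $j\le J-k$ \emph{full} if all its $2^{kd}$ subcubes of level $j+k$ are occupied, and \emph{porous} otherwise.

\emph{Full cubes.} For each level-$J$ cube $P$, put on the list one point of $S$ from the smallest occupied dyadic cube containing $P$. These $2^{Jd}$ entries are shared by all full cubes. If $P\subseteq Q'$ and $Q'$ is occupied, then the entry for $P$ lies in $Q'$.

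Let $Q$ be full, of level $j$, with subcubes $Q_i$ of level $j+k$. Let $G_i$ consist of the entries for the level-$J$ cubes inside $Q_i$. These groups are disjoint, have $2^{(J-j-k)d}$ entries each, and $G_i$ lies in $Q_i$.

For $p$ of degree at most $r$, Markov's inequality for polynomials bounds each partial derivative on $Q$ by $2r^22^j\sup_Q|p|$. The oscillation of $p$ on each $Q_i$ is therefore at most $2dr^22^{-k}\sup_Q|p|\le\frac12\sup_Q|p|$. If $Tp$ is the vector of group averages of $p$, it follows that $\sup_Q|p|\le2\|Tp\|_\infty$. So $Tp\mapsto p(z)$ is a well-defined linear functional of norm at most $2$ on a subspace of $\ell_\infty$. A Hahn--Banach extension gives weights with $\sum_i|w_i(z)|\le2\le b_r$.

\emph{Porous cubes.} Let $Q$ be porous, of level $j$, and let $\Phi(z)\in\R^{b_r}$ list the monomials of degree at most $r$ at $z$. Among the bases of $\operatorname{span}\Phi(S\cap Q)$ drawn from $\Phi(S\cap Q)$, choose one of maximal volume, say $(\Phi(z_i))_i$. By Cramer's rule, each $z\in S\cap Q$ satisfies $\Phi(z)=\sum_iw_i(z)\Phi(z_i)$ with $|w_i(z)|\le1$. Append $2^{(J-j-k)d}$ copies of each $z_i$ to the list, and let these copies form $G_i$.

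\emph{Length of the list.} Assign to each porous $Q$ the maximal empty dyadic cube $E$ containing one of its empty subcubes of level $j+k$. Since $Q$ is occupied, $Q$ is the $i$th ancestor of $E$ for some $1\le i\le k$. Maximal empty cubes are disjoint, so, summing over all levels,
\[
\sum_{Q\text{ porous}}|Q|\le\sum_E|E|\sum_{i=1}^k2^{id}\le2\cdot2^{kd}.
\]
The porous cubes thus add at most $b_r2^{(J-k)d}\sum_Q|Q|\le2b_r2^{Jd}$ entries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:teacher}]
Let $Q$ be the level-$j$ cube containing $z$. Taylor's theorem gives a polynomial $p$ of degree at most $r$ with $\sup_Q|\eta-p|\le C2^{-j\alpha}$. Also, $\eta$ oscillates by at most $Cn^{-(\alpha\wedge1)}$ on a bin. Let $t$ be the sum of these two bounds. Then $\E\bar Y_i$ is within $t$ of the average of $p$ over $G_i$, and $|p(z)-\eta(x)|\le t$. Lemma~\ref{lm:design} gives $|\sum_iw_i(z)\E\bar Y_i-\eta(x)|\le(b_r+1)t$. Clipping does not increase the distance to $\eta(x)\in[0,1]$, and the claim follows.
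\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:distill}]
Put $\omega=|g-\eta|$ and $\cL(h)=\int|g-1/2|\,\ind(h\ne h_g)\,d\mu$. Where $\omega\le\Delta/2$, we have $h_g=h^\star$ and $\Delta/2\le|g-1/2|\le3\Delta/2$. Elsewhere, $\Delta\le2\omega$ and $|g-1/2|\le3\omega$. Hence every classifier $h$ satisfies
\begin{equation}\label{eq:compare}
\exc(h)\le4\cL(h)+4D(g),\qquad \cL(h)\le\tfrac34\exc(h)+3D(g).
\end{equation}
Now $\cL(h)=\int_0^{1/2}\mu(|g-1/2|>t,\ h\ne h_g)\,dt$, and the same identity holds for its empirical version. For each $t$, these sets have VC dimension at most $V$ as $h$ ranges over $\cH$. Integrate the VC inequality over $t$ and apply McDiarmid's inequality. With probability at least $1-e^{-q}$, the empirical minimizer then has $\cL(\wh h)\le\inf_\cH\cL+C\sqrt{(V+q)/U}$. Combine this with \eqref{eq:compare}.
\end{proof}

\section{Omitted details for Section~\ref{sec:main}}

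In this appendix the distribution lies in $\cP(\alpha,\beta)$, $\delta\in(0,1/2]$, and
\[
q=\log(4/\delta)\in[2,\,3\log(1/\delta)],\qquad \rho=(q/n)^{\frac{\alpha}{2\alpha+d}}.
\]

\subsection{Supporting lemmas}

\begin{lemma}\label{lm:candidate}
There is a constant $C_0\ge1$ such that the following holds when $n\ge C_0q$. Let $r=\lceil\alpha\rceil$ and $j=\lfloor\log_2(n/q)/(2\alpha+d)\rfloor$. Then $h_{r,j}$ is one of the candidates and, with probability at least $1-3e^{-q}$,
\[
\exc(h_{r,j})\le3\inf_{h\in\cH}\exc(h)+C\rho^{1+\beta}+C\xi .
\]
\end{lemma}

\begin{proof}
We have $2^{-j\alpha}\le2^\alpha\rho$ and $n^{-(\alpha\wedge1)}\le\rho$. Since $2^{J_rd}\ge n/C$, the group size satisfies
\[
2^{(J_r-j-k_r)d}\ge n\,(q/n)^{\frac{d}{2\alpha+d}}/C=q\rho^{-2}/C .
\]
For large $C_0$ the right side is at least $1$, and $r\le\log_2n$. So the candidate exists.

Condition on the initial sample, and let $\|\cdot\|_p$ be the $L^p$ norm over the probe outcomes. Hoeffding's inequality gives $\|\bar Y_i-\E\bar Y_i\|_p\le C\sqrt{p/|G_i|}$ for $p\ge1$. Put $\omega=|g_{r,j}-\eta|$. By Lemma~\ref{lm:teacher}, $\|\omega(x)\|_{(2+\beta)q}\le C\rho$ for all $x\in\cX_S$. Since $\omega\ind(\omega>\Delta/2)$ is at most $\omega$, and at most $\omega^{2+\beta}(2/\Delta)^{1+\beta}$ when $\Delta>0$, we obtain
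\[
\big\|\omega(x)\ind(\omega(x)>\Delta(x)/2)\big\|_q\le C\rho\min\{1,(\rho/\Delta(x))^{1+\beta}\}.
\]
Split $\cX$ into $\{\Delta\le\rho\}$ and the shells $\{2^i\rho<\Delta\le2^{i+1}\rho\}$. The noise condition gives
\[
\int\min\{1,(\rho/\Delta)^{1+\beta}\}\,d\mu\le c\rho^\beta+\sum_{i\ge0}2^{-i(1+\beta)}c\,(2^{i+1}\rho)^\beta\le C\rho^\beta .
\]
By Minkowski's integral inequality, the part of $D(g_{r,j})$ coming from $\cX_S$ has $L^q$ norm at most $C\rho^{1+\beta}$. By Markov's inequality, it exceeds $e$ times this bound with probability at most $e^{-q}$. The rest of $D(g_{r,j})$ is at most $\zeta$. Apply Lemmas~\ref{lm:probe} and~\ref{lm:distill}; their sampling errors are $O(\xi)$ because $q\le n$.
\end{proof}

\begin{lemma}\label{lm:select}
Fix the $K$ candidates, and suppose $m\ge1$ and $\rho\le1$. With probability at least $1-3K^2e^{-m\rho^2/4}$,
\[
\exc(\wh h)\le9\min_{r,j}\exc(h_{r,j})+16c\rho^{1+\beta}+4\xi .
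\]
\end{lemma}

\begin{proof}
Consider a match between $h$ and $h'$, and put $p=\mu(h\ne h')$. Let $\mathcal E_w$ and $\mathcal E_l$ be the excess errors of its winner and loser. If $p<\xi$, then $\mathcal E_w\le\mathcal E_l+\xi$.

Suppose $p\ge\xi$. By the Chernoff bound, fewer than $m$ disagreement points arrive with probability at most $e^{-m/4}$. At successive disagreement points, the variables $\ind(h(x)\ne y)-\ind(h'(x)\ne y)$ are i.i.d.\ signs with mean $(\exc(h)-\exc(h'))/p$. The average of the first $m$ deviates from this mean by more than $\rho$ with probability at most $2e^{-m\rho^2/2}$. Outside these two events, $\mathcal E_w\le\mathcal E_l+p\rho$.

Every classifier has $\mu(h\ne h^\star)\le c\rho^\beta+\exc(h)/(2\rho)$, so $p\rho\le2c\rho^{1+\beta}+(\mathcal E_w+\mathcal E_l)/2$. Rearranging and taking a union bound, with the stated probability every match satisfies
\begin{equation}\label{eq:match}
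\mathcal E_w\le3\mathcal E_l+4c\rho^{1+\beta}+\xi .
\end{equation}
Let $h$ be any other candidate. Then $\wh h$ beats $h$, or beats a candidate that beats $h$. Otherwise $h$ would beat $\wh h$ and everyone whom $\wh h$ beats, and would have more wins. Apply \eqref{eq:match} at most twice.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of labels is at most $\sum_{r\ge1}n/(4r^2)+\binom K2m\le n$. By Lemma~\ref{lm:probe}, the expected number of points read is at most $U+nAU+KU+K^2\lceil2m/\xi\rceil$.

Since $\exc\le1$, we may assume that $n$ exceeds any given constant. As $q\le\sqrt n+2$, we then have $n\ge C_0q$, and
\[
m\rho^2\ge\frac{n\rho^2}{2(\log_2n)^4}=\frac{q\,(n/q)^{d/(2\alpha+d)}}{2(\log_2n)^4}\ge4q+4\log(3K^2).
\]
So Lemma~\ref{lm:select} fails with probability at most $e^{-q}$. Together with Lemma~\ref{lm:candidate}, this proves the bound with failure probability at most $4e^{-q}=\delta$.
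\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Take $\cH=\cH_\dnn$, $\xi=\eps$ and $n=\lceil C_0q\,\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}}\rceil$, so that $\rho^{1+\beta}\le\eps$. The parameters are known here, so we skip the tournament and return the candidate of Lemma~\ref{lm:candidate}. That lemma holds for all $\delta\le1/2$.

(ii) Use the architecture of Theorem~\ref{thm:nn} for smoothness $1$ and $\kappa=n^{-2}$. Let $\eta_n(x)=\min_{x'\in\cX}\{\eta(x')+n\|x-x'\|_1\}$. The minimizer lies within distance $1/n$ of $x$, so $\|\eta_n-\eta\|_\infty\le Cn^{-(\alpha\wedge1)}$. Also $\eta_n/n\in\Sigma(1,1)$. Approximate $\eta_n/n$ and multiply the output layer by $n$. The resulting network is within $Cn^{-(\alpha\wedge1)}\le Cn^{-\alpha/(2\alpha+d)}$ of $\eta$.

By \eqref{eq:plugin}, the approximation term in Theorem~\ref{thm:main} therefore has the claimed order. Integrating the tail bound over $\delta\in[e^{-\sqrt n},1/2]$ gives the result, since $\xi$ and $e^{-\sqrt n}$ decay faster than any power of $n$.
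\end{proof}

\section{Proof of Theorem~\ref{thm:abs}(i)}

The teacher uses at most $n$ labels. The choice of $j$ gives $2^{jd}\le C\gamma^{-d/\alpha}$. So level $j$ has at most $C\gamma^{-d/\alpha}$ groups, each of size
\[
2^{(J_r-j-k_r)d}\ge(C_2/C)\,\gamma^{-2}\log\tfrac1{\gamma\delta}.
\]
Take $C_2$ large. Then this size is at least $1$, so the teacher is defined. Also $C_1n^{-(\alpha\wedge1)}\le\gamma/24$, because $(2+d/\alpha)(\alpha\wedge1)\ge1$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$ all groups have $|\bar Y_i-\E\bar Y_i|\le\gamma/(24b_r)$. Lemma~\ref{lm:teacher} then gives $|g-\eta|\le\gamma/8$ on $\cX_S$, and hence $\mu(|\bar f-g|>3\gamma/8)\le\zeta$.

For fixed $g$, each set $\{|f-g|>3\gamma/8\}$ is a union of two sets from families of VC dimension at most $V$. These sets therefore have VC dimension $O(V)$. Apply the VC inequality and Lemma~\ref{lm:probe} with $q=\log(3/\delta)\le n$. With total probability at least $1-\delta$,
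\[
\mu(|\wh f-\eta|>\gamma/2)\le\zeta+\mu(|\wh f-g|>3\gamma/8)\le2\zeta+C\sqrt{(V+q)/U}\le\eps .
\]
Consider a point with $|\wh f-\eta|\le\gamma/2$. If $\wh h$ abstains there, then $\Delta\le\gamma$ and the excess cost is $\Delta-\gamma\le0$. Otherwise $|\wh f-1/2|>\gamma/2$, and $\wh h$ agrees with $h^\star$. At all other points the excess cost is at most $1$. Thus $\exc_\gamma(\wh h)\le\eps$. \qed

\section{Proof of Theorem~\ref{thm:rbv}(i)}

Let $M$ be the index at which the algorithm returns. Every round $\ell<M$ has $R>4$, hence $\tau_\ell>4\eps$. So there are at most $\log_2(1/\eps)$ such rounds, and in each of them $R\le1/\eps$ and $k\le\eps^{-2}$. By \eqref{eq:lip} with $k=0$, $\eta$ oscillates by at most $\eps/16$ on a bin. For the function $f$ chosen in round $\ell$, let
\[
E_\ell=\{z\in S_\ell:|\wt g_f(z)-\eta(z)|>\tau_\ell\}.
\]

\begin{lemma}\label{lm:round}
With probability at least $1-3\delta/4$, we have $\zeta\le\eps$ and $\wh\mu(E_\ell)\le\eps/\tau_\ell$ for all $\ell<M$.
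\end{lemma}

\begin{proof}
By Lemma~\ref{lm:probe}, $\zeta\le\eps$ except with probability $\delta/4$. There are at most $A\log_2(1/\eps)$ measurements, each with bias at most $\eps/16\le\tau/16$. By Hoeffding's inequality, all of them satisfy $|\wt\eta(z)-\eta(z)|\le\tau/8$, except with probability $\delta/4$.

Fix a round with $k\ge1$, and condition on everything before its test points are drawn. Consider the sets $\{z\in S_\ell:|\wt g_f(z)-\eta(z)|>\tau\}$ for $f\in\cN_k$. They are the preimages of
\[
\{(z,z',t):|f(z)-f(z')+t|>\tau\}
\]
under the fixed map $z\mapsto(z,\,a(z),\,\wt\eta(a(z))-\eta(z))$. The displayed sets are computed by networks with $O(k)$ parameters and $O(1)$ layers. By Theorem~\ref{thm:nn}, both families have VC dimension $O(k\log(k+1))$. Apply the net theorem and take a union bound over the rounds. Except with probability $\delta/4$, in every such round the test points meet all of these sets that have $\wh\mu(\cdot\mid S_\ell)$-mass at least $1/R$.

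Assume that these three events hold. The network $f_k$ from \eqref{eq:lip} satisfies, for all $z\in S_\ell$,
\[
|\wt g_{f_k}(z)-\eta(z)|\le\tau/8+s\cdot\mathrm{Lip}(\eta-f_k)\le3\tau/8 .
\]
If $k=0$, the algorithm uses $f=f_0=0$, so $E_\ell$ is empty. If $k\ge1$, the bound shows that $f_k$ is a feasible choice. The chosen $f$ is thus feasible too, and has $|\wt g_f-\eta|\le5\tau/8$ at every test point. So $E_\ell$ contains no test point, and $\wh\mu(E_\ell)\le\wh\mu(S_\ell)/R=\eps/\tau$.
\end{proof}

We work on the event of Lemma~\ref{lm:round}. With $S_0=S$, we claim that for $0\le\ell<M$,
\begin{equation}\label{eq:invariant}
|g_\ell(z)-\eta(z)|\le\tau_\ell\qquad\text{for all }z\in S_\ell\setminus(E_1\cup\dots\cup E_\ell).
\end{equation}
This is clear for $\ell=0$. If it holds at $\ell-1$, then $\eta(z)$ lies in the interval onto which $\wt g_f(z)$ is projected. The projection therefore does not increase the error, which is at most $\tau_\ell$ because $z\notin E_\ell$.

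\paragraph{Excess error.}
Let $\omega=|g-\eta|$. The integrand of $D(g)$ lies in $[0,1]$, so
\[
D(g)\le\zeta+\sum_{z\in S}\wh\mu(z)\sup_{B_z}\big(\omega\,\ind(\omega>\Delta/2)\big).
\]
Each $z\in S$ falls under one of three cases.
\begin{enumerate}
\item The point $z$ lies in some $E_\ell$. Take the least such $\ell$. By \eqref{eq:invariant}, $|g_{\ell-1}(z)-\eta(z)|\le\tau_{\ell-1}$. Later updates move the estimate by at most $\sum_{i\ge\ell}\tau_{i-1}=2\tau_{\ell-1}$. Adding the oscillation on the bin gives $\omega\le8\tau_\ell$ on $B_z$. These points contribute at most $8\eps$ for each $\ell$.
\item The point $z$ lies in no $E_i$, and $z\in S_\ell\setminus S_{\ell+1}$ for some $\ell<M$. On $B_z$ we have $\omega\le2\tau_\ell$ and $|g-1/2|>6\tau_\ell$. So $\Delta>4\tau_\ell\ge2\omega$, and the contribution is zero.
\item The point $z$ lies in no $E_i$, and $z\in S_M$. Then $\omega\le2\tau_{M-1}=4\tau_M$ on $B_z$. By the stopping rule, these points contribute at most $4\tau_M\wh\mu(S_M)\le16\eps$.
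\end{enumerate}
Hence $D(g)\le17\eps+8\eps\log_2(1/\eps)$. Lemma~\ref{lm:distill} with $q=\log(4/\delta)$ gives the stated excess error, with total failure probability at most $\delta$.

\paragraph{Number of labels.}
Fix a round $\ell<M$. If $z\in S_\ell\setminus(E_1\cup\dots\cup E_{\ell-1})$, then $\Delta\le8\tau_{\ell-1}=16\tau$ on $B_z$. This is trivial for $\ell=1$, and otherwise follows from \eqref{eq:invariant} and the definition of $S_\ell$. Therefore
\[
\wh\mu(S_\ell)\le c(16\tau)^\beta+\zeta+\sum_{i<\ell}\eps/\tau_i\le c(16\tau)^\beta+2\eps/\tau .
\]
Thus $R\le C\tau^{1+\beta}/\eps+2$. Since $R>4$, this gives
\begin{equation}\label{eq:R}
R\le C\tau^{1+\beta}/\eps\qquad\text{and}\qquad\tau\ge\eps^{1/(1+\beta)}/C .
\end{equation}

By definition, $\tau^{-d}=u^{(d+3)/2}R$ and $uR=\tau^{-\frac{2d}{d+3}}R^{\frac{d+1}{d+3}}\ge1$. As $k+1\ge\max\{1,u\}$, the number of anchors is at most
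\[
(1+2/s)^d\le C\big(1+\tau^{-d}(k+1)^{-\frac{d+1}2}\big)\le C\min\{\tau^{-d},uR\}.
\]
Also $kR\le\min\{\tau^{-d},uR\}$, because $k\le u$ and $k=0$ when $u<1$. Each measurement costs $\wt O(\tau^{-2})$ labels. By \eqref{eq:R}, the round uses
\[
\wt O\Big(\min\big\{\tau^{-d-2},\ \tau^{\chi}\eps^{-\frac{d+1}{d+3}}\big\}\Big)\text{ labels},\qquad\text{where }\chi=\frac{(1+\beta)(d+1)-(4d+6)}{d+3}.
\]
If $\chi\le0$, the lower bound on $\tau$ in \eqref{eq:R} bounds the second entry by $C\eps^{-\frac{4d+6}{(1+\beta)(d+3)}}$. If $\chi>0$, the first entry decreases in $\tau$ and the second increases. They coincide at $\tau=\eps^{1/(d+1+\beta)}$, so their minimum is at most $\eps^{-\frac{d+2}{d+1+\beta}}$. Summing over the rounds gives $\wt O(\Psi(\eps))$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Supporting lemmas}

\begin{lemma}\label{lm:coins}
Let $\tau\in(0,1/4]$ and $\sigma\in\{\pm1\}^N$, and let coin $i$ have mean $1/2+\sigma_i\tau$. A randomized learner makes at most $n$ adaptively chosen tosses and outputs $\wh\sigma\in\{\pm1\}^N$.
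\begin{enumerate}
\item[(a)] If $n\le N/(100\tau^2)$, then for some $\sigma$ at least $N/8$ signs are wrong with probability greater than $1/4$.
\item[(b)] If $n\le N/(100\tau^2)$, then for some $\sigma$ with at most one negative entry, $\wh\sigma\ne\sigma$ with probability greater than $1/4$.
\item[(c)] If $\P_\sigma(\wh\sigma\ne\sigma)\le\delta\le1/4$ for all $\sigma$, then $n=\Omega(N\tau^{-2}\log(N/\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that exactly $n$ tosses are made, $T_i$ of them on coin $i$. Let $\sigma^i$ be $\sigma$ with entry $i$ flipped, and let $\vartheta=\log\frac{1+2\tau}{1-2\tau}\le4.5\tau$. The chain rule gives $\mathrm{KL}(\P_\sigma\|\P_{\sigma^i})=2\tau\vartheta\,\E_\sigma T_i\le9\tau^2\E_\sigma T_i$. In cases (a) and (b), the inequalities of Pinsker and Jensen then give, for every $\sigma$,
\[
\frac1N\sum_i\Big(\P_\sigma(\wh\sigma_i\ne\sigma_i)+\P_{\sigma^i}(\wh\sigma_i=\sigma_i)\Big)\ge1-\sqrt{4.5\tau^2n/N}\ge\frac34 .
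\]
Taking $\sigma=(1,\dots,1)$ proves (b). Averaging over $\sigma$ shows that, for some $\sigma$, the expected fraction of wrong signs is at least $3/8$. If (a) failed, it would be at most $\frac14+\frac34\cdot\frac18<\frac38$.

For (c), draw $\sigma$ uniformly and let $G=\{\wh\sigma=\sigma\}$. Let $Z_i=\log(d\P_\sigma/d\P_{\sigma^i})$ and $Z=\sum_iZ_i$. By a change of measure, $\E[\ind_Ge^{-Z_i}]$ is the probability that $\wh\sigma$ is wrong at $i$ and nowhere else. These events are disjoint. Jensen's inequality and $\P(G)\ge1/2$ give
\[
\delta\ge\E\Big[\ind_G\sum_ie^{-Z_i}\Big]\ge N\,\E\big[\ind_Ge^{-Z/N}\big]\ge\frac N2\exp\big(-2\E|Z|/N\big).
\]
Whichever coin is tossed, the outcome agrees with its sign with probability $1/2+\tau$. So $Z/\vartheta$ is a sum of $n$ i.i.d.\ signs of mean $2\tau$, and $\E|Z|\le9v+4.5\sqrt v$ with $v=\tau^2n$. Hence $9v+4.5\sqrt v\ge\frac N2\log\frac N{2\delta}\ge\frac12\log2$. Thus $v$ is bounded below by an absolute constant, so $\sqrt v=O(v)$, and (c) follows.
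\end{proof}

Fix a smooth $\phi:\R^d\to[0,1]$ with $\phi(0)=1$, supported in the open ball of radius $1/2$. Fix a closed cube $Q_0\subset\cX$ and a point $z_0\in\cX\setminus Q_0$. For small $s>0$, choose $N=\Theta(s^{-d})$ points $z_1,\dots,z_N$ whose balls of radius $s/2$ are disjoint and lie in $Q_0$. Put $\phi_i=\phi((\cdot-z_i)/s)$.

\begin{lemma}\label{lm:bumps}
On the unit ball, $\|\phi_i\|_\cV\le C/s$ for each $i$, and $\|\sum_{i\in I}\phi_i\|_\cV\le Cs^{-(d+3)/2}$ for each $I\subseteq\{1,\dots,N\}$.
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(\R^d)$, Fourier inversion in polar coordinates gives
\[
f(x)=\int_{\mathbb S^{d-1}}F_w(w\cdot x)\,dw,\qquad F_w(t)=\frac1{2(2\pi)^d}\int_\R\wh f(uw)\,|u|^{d-1}e^{\mathrm{i}ut}\,du .
\]
On $[-1,1]$, any $C^2$ function satisfies $F(t)=F(-1)+F'(-1)(t+1)+\int_{-1}^1F''(b)\,\relu(t-b)\,db$. So any such superposition of ridge functions obeys
\begin{equation}\label{eq:ridge}
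\|f\|_\cV\le C\int_{\mathbb S^{d-1}}\big(|F_w(-1)|+|F_w'(-1)|+\|F_w''\|_{L^1[-1,1]}\big)\,dw .
\end{equation}

First take $f=\phi$. Then $F_w$ and $F_w'$ are bounded uniformly in $w$. The functions $u\mapsto|u|^{d+1}\wh\phi(uw)$ are uniformly bounded in $H^1(\R)$. By Plancherel's theorem, $(1+|t|)F_w''(t)$ is uniformly bounded in $L^2(\R)$, and so $\|F_w''\|_{L^1(\R)}\le C$. The function $s\phi_i$ has the profiles $t\mapsto sF_w((t-w\cdot z_i)/s)$. They are bounded, have bounded derivatives, and their second derivatives have the same $L^1(\R)$ norm as $F_w''$. Now \eqref{eq:ridge} gives the first claim.

For general $f$, the integrand in \eqref{eq:ridge} is at most $C\|F_w\|_{H^2(\R)}$. Cauchy--Schwarz and Plancherel then give
\[
\|f\|_\cV^2\le C\int_{\R^d}(1+\|y\|_2^2)^2\,\|y\|_2^{d-1}\,|\wh f(y)|^2\,dy\le C\|f\|_{H^{(d+3)/2}}^2\le C\|f\|_{L^2}\|f\|_{H^{d+3}} .
\]
This Sobolev embedding is due to \citet{mao2024}. For $f=\sum_{i\in I}\phi_i$, the supports are disjoint and lie in $Q_0$. Hence $\|f\|_{L^2}\le C$ and $\|f\|_{H^{d+3}}\le Cs^{-(d+3)}$, which gives the second claim.
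\end{proof}

\subsection{The hard instances}

Fix $\psi\in C_c^\infty(\R^d)$ with $\psi(z_0)=1$ and $\psi=0$ on $Q_0$. For a small constant $a_0>0$, define
\[
\eta_\sigma=\frac12+\tau+a_0\psi-2\tau\sum_{i:\,\sigma_i=-1}\phi_i .
\]
For small $\tau$ this takes values in $[0,1]$, with $\eta_\sigma(z_i)=1/2+\sigma_i\tau$ for $i\ge1$ and $\eta_\sigma(z_0)=1/2+\tau+a_0$. Let $\mu$ put mass $\tau^\beta/N$ on each of $z_1,\dots,z_N$ and the remainder on $z_0$. The Tsybakov condition holds whenever $c\ge a_0^{-\beta}$.

Neither $\mu$ nor $\eta_\sigma(z_0)$ depends on $\sigma$. An active learner with $n$ queries can therefore be simulated with at most $n$ tosses in Lemma~\ref{lm:coins}, with $\wh\sigma_i$ read from its prediction at $z_i$. Each wrong sign adds $2\tau^{1+\beta}/N$ to the excess error. Below, $c_1>0$ is a sufficiently small constant.

\paragraph{H\"older classes.}
Take $\tau=c_1s^\alpha$. By scaling and disjointness of the bumps, every $\eta_\sigma$ lies in $\Sigma(\alpha,1)$, and $N=\Theta(\tau^{-d/\alpha})$. If $\tau^{1+\beta}=8\eps$, then $N/8$ wrong signs cost $2\eps$. Lemma~\ref{lm:coins}(a) gives $\Lambda(\cP(\alpha,\beta),\eps,1/4)=\Omega(\tau^{-2-d/\alpha})=\Omega(\eps^{-\frac{d+2\alpha}{\alpha+\alpha\beta}})$, as in \citet{locatelli2017}.

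\begin{proof}[Proof of Theorem~\ref{thm:abs}(ii)]
Use the H\"older instances with $\beta=0$ and $\tau=2\gamma$, so that $N=\Theta(\gamma^{-d/\alpha})$. At $z_i$, a correct prediction adds nothing to Chow's excess error, abstention adds $\gamma/N$, and a wrong prediction adds $4\gamma/N$. For small $c_0$ we have $\eps<\gamma/N$, so a successful learner recovers all the signs. Lemma~\ref{lm:coins}(c) gives $n=\Omega(\gamma^{-2-d/\alpha}\log\frac1{\gamma\delta})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbv}(ii)]
By the equivalence of norms, $\eta_\sigma$ lies in the Radon $\BV^2$ unit ball once $\|\eta_\sigma-1/2\|_\cV$ is below a small constant. By \eqref{eq:ridge}, $\|\psi\|_\cV$ is finite, so the terms $\tau+a_0\psi$ use at most half of this allowance when $a_0$ and $\tau$ are small.

First take $\tau=c_1s^{(d+3)/2}$. By Lemma~\ref{lm:bumps}, every $\eta_\sigma$ lies in the unit ball, and $N=\Theta(\tau^{-2d/(d+3)})$. With $\tau^{1+\beta}=8\eps$, Lemma~\ref{lm:coins}(a) gives
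\[
\Lambda(\cP(\beta),\eps,1/4)\ge\frac{N}{100\tau^2}=\Omega\Big(\eps^{-\frac{4d+6}{(1+\beta)(d+3)}}\Big).
\]
Next take $\tau=c_1s$, so that $N=\Theta(\tau^{-d})$. By Lemma~\ref{lm:bumps}, $\eta_\sigma$ lies in the unit ball whenever $\sigma$ has at most one negative entry. One wrong sign costs $\Theta(\tau^{d+1+\beta})$. This exceeds $\eps$ when $\tau$ is a large constant multiple of $\eps^{1/(d+1+\beta)}$. Lemma~\ref{lm:coins}(b) gives
\[
\Lambda(\cP(\beta),\eps,1/4)\ge\frac{N}{100\tau^2}=\Omega\Big(\eps^{-\frac{d+2}{d+1+\beta}}\Big).
\]
The larger of these two bounds is $\Omega(\Psi(\eps))$.
\end{proof}

\end{document}
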